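# Relative ranks of random utility models are almost independent

Claude

*Autonomous unpublished manuscript*

## Abstract

The relative ranks of independent, identically distributed scores are independent. We ask how much dependence appears when the scores have different distributions, as in the Plackett–Luce and Thurstone models. Equivalently, we ask how much such a model loses when it is replaced by a relative rank network with an empty factorization graph. Although the loss can be linear in the number $n$ of items, we prove that a random insertion ordering loses at most $(J+o(1))\ln n$ nats on average, where $J$ is a fixed bound on a Fisher information of the scores. This is optimal up to an absolute constant for every $J\ge1$. For Plackett–Luce models with a bounded weight ratio, every insertion ordering loses $O(\ln n)$. In the worst case this rate cannot be improved by choosing the ordering, or by allowing each variable up to $n^{1/2-\varepsilon}$ parents in the factorization graph.

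## 1 Introduction

Two constructions underlie many ranking models. A *random utility model* draws a score for each item and sorts the scores (Thurstone, 1927; Luce, 1959; Plackett, 1975). A *repeated insertion model* (RIM) adds the items to a list one at a time, at independent positions (Doignon et al., 2004). Pérez (2026) placed the second construction within the framework of *relative rank networks* (RRNs), which are Bayesian networks over relative ranks. There, a RIM is an RRN with a complete acyclic variable graph and an empty factorization graph. The factorized pushforward maps any ranking model to its closest RIM for a given ordering. We study how much this map loses on random utility models, and whether arcs in the factorization graph can recover the loss.

For identically distributed scores nothing is lost, by the classical independence of sequential ranks (Rényi, 1962; Barndorff-Nielsen, 1963). Under the Plackett–Luce model, the events that an item beats all earlier ones remain independent (Nevzorov, 2001), but the full relative ranks do not. For other scores even these events are correlated (Wergen et al., 2011). In the opposite direction, Turvey (2026) showed that a nondegenerate, nonuniform Mallows model on at least four items, which is a RIM, cannot be obtained by sorting independent scores.

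The closest positive result that we know is due to Kenyon et al. (2020). They describe limits of large permutations by independent insertion measures and show that this description preserves the limiting entropy per item. This suggests a loss of $o(n)$ for regular models, but it does not bound a divergence between distributions on $n$ items. We give such bounds and show that the correct order is logarithmic.

**Contributions.**

- We bound the loss of a random insertion ordering by $J(\ln n+7)+6\sqrt{J(\ln n+1)}$ for every random utility model of roughness $J$. The roughness is bounded independently of $n$ for Plackett–Luce and Thurstone models with bounded parameters.
- For Plackett–Luce models with weights in $[1,\kappa]$, we show that every ordering has logarithmic loss. For fixed $\kappa\ge2$, the worst-case loss of the best ordering is of order $\kappa\ln n$.
- We prove that the logarithmic lower bound persists for all RRNs with a complete variable graph whose moralized factorization graph has at most $n^{2-\varepsilon}$ edges.

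Appendices A and B contain auxiliary results, and Appendix C proves the results of the main text.

**Notation.** We follow Pérez (2026). The set $V$ has $n\ge3$ items, $\sigma$ is a ranking of $V$, and $\sigma^P$ is the partial ranking it induces on $P\subseteq V$. An insertion ordering $\bar\pi$ defines a complete acyclic variable graph, in which the reference set $P_v$ consists of the items preceding $v$ in $\bar\pi$. The relative rank variables are
$$X_v=1+|\{j\in P_v:\sigma(j)<\sigma(v)\}|.$$
The map $\sigma\mapsto(X_v)_{v\in V}$ is a bijection onto $\prod_v\{1,\dots,|P_v|+1\}$. The RIMs for $\bar\pi$, whose set we denote by $\Delta_{\bar\pi}$, are the models under which these variables are independent. We write $H$, $I$ and $D_{KL}$ for entropy, mutual information and Kullback–Leibler divergence, in nats.

## 2 Insertion loss

We first define the quantity to be bounded.

**Definition 2.1 (Insertion loss).** The *insertion loss* of a ranking model $p$ for $\bar\pi$ is
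$$\ell(p,\bar\pi)=\min_{h\in\Delta_{\bar\pi}}D_{KL}(p\|h).$$

The minimum is attained by the factorized pushforward, that is, by the product of the marginals of the $X_v$ (Pérez, 2026). The variables $(X_j)_{j\in P_v}$ encode $\sigma^{P_v}$ bijectively, so the chain rule gives
$$\ell(p,\bar\pi)=\sum_{v\in V}H(X_v)-H(\sigma)=\sum_{v\in V}I(X_v;\sigma^{P_v}).\tag{1}$$
Thus the insertion loss is the total correlation of the relative ranks.

A small loss lets one transfer results about independent variables to $p$. If $h$ is the minimizer and $B$ is an event with $0<h(B)<1$, data processing gives $p(B)\le(\ell+\ln2)/\ln(1/h(B))$. When $\ell=O(\ln n)$, every event of superpolynomially small probability under $h$ therefore has vanishing probability under $p$.

## 3 Random utility models

Since lower ranks are preferred, we work with scores that are negative utilities.

**Definition 3.1 (Random utility model).** Let $(T_v)_{v\in V}$ be independent scores whose densities $g_v$ are positive and continuously differentiable on a common open interval. The associated *random utility model* is the distribution of the ranking that sorts the scores increasingly.

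Let $g=\frac1n\sum_vg_v$, and let $G$ be its distribution function. Replacing $T_v$ by $U_v=G(T_v)$ does not change the ranking. The density $f_v$ of $U_v$ on $(0,1)$ satisfies $f_v(G(t))=g_v(t)/g(t)$, and hence $\sum_vf_v=n$.

**Definition 3.2 (Roughness).** The *roughness* of the scores is
$$J=\frac1n\sum_{v\in V}\int_0^1u(1-u)\frac{f_v'(u)^2}{f_v(u)}\,du.$$

Let $\mathbb E_t$ and $\operatorname{Var}_t$ refer to an item $v$ drawn with probability $g_v(t)/(ng(t))$, its posterior probability given the score $t$. Since $(\ln g)'(t)=\mathbb E_t[(\ln g_v)'(t)]$, the substitution $u=G(t)$ gives
$$J=\int\frac{G(t)(1-G(t))}{g(t)}\operatorname{Var}_t\big[(\ln g_v)'(t)\big]\,dt.\tag{2}$$
Roughness thus measures how quickly this posterior changes with the score. It vanishes exactly when the scores are identically distributed.

**Theorem 3.3 (Almost independence).** *Let $p$ be a random utility model with roughness $J<\infty$, and let $\bar\pi$ be a uniformly random insertion ordering. Then*
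$$\mathbb E\,\ell(p,\bar\pi)\le J(\ln n+7)+6\sqrt{J(\ln n+1)}.$$

The case $J=0$ is the classical independence theorem. The idea of the proof is that the relative rank of the $m$-th item measures its transformed score $u$ with a variance of order at most $u(1-u)/m$. This measurement error costs about $J/m$ nats, and these costs have a harmonic sum.

The *Plackett–Luce model* takes $T_v$ exponential with rate $w_v$, called the weight of $v$. The *Thurstone model* takes $T_v$ Gaussian with mean $\mu_v$ and variance one.

**Proposition 3.4 (Classical models).** *A Plackett–Luce model with weights in $[1,\kappa]$ has $J\le\kappa-1$. A Thurstone model with means in $[0,b]$ has $J\le2be^{b^2/2}$.*

The distribution of the ordering in Theorem 3.3 does not depend on $p$. The bound therefore extends, by convexity of $D_{KL}$, to mixtures of models of roughness at most $J$. Each such mixture lies within the same bound of a mixture of RIMs with the same mixing weights and one common insertion ordering.

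## 4 Plackett–Luce models

For Plackett–Luce models we can estimate the individual terms of Eq. (1). Fix an item $v$ of weight $w$ with reference set $P$. Let $W_k$ be the total weight of the last $k$ items of $\sigma^P$. Let $K=|P|+1-X_v$ be the number of items of $P$ ranked behind $v$, and let $W=W_K$ be their total weight.

**Lemma 4.1 (Weight behind an item).** *For $0\le k\le|P|$,*
$$\Pr(K=k\mid K\le k,\sigma^P)=\frac{w}{w+W_k}.\tag{3}$$
*Moreover, there are positive numbers $a_k$ such that, for all positive numbers $c_k$,*
$$\mathbb E\bigg[\Big(1-\sqrt{\tfrac{w+W}{a_K}}\Big)^2\bigg]\le I(X_v;\sigma^P)\le\mathbb E\bigg[\frac{(W-c_K)^2}{(w+W)c_K}\mathbf 1\{K\ge1\}\bigg].$$

Dependence therefore arises to the extent that the number of items behind $v$ fails to determine their weight.

Eq. (3) also shows that independence of the scores alone does not give a sublinear loss. Taking $k=1$, a Plackett–Luce model on three items with distinct weights has positive loss for all six orderings. Place $n/3$ independent copies of it on disjoint score intervals. Each $X_v$ is then a constant plus the relative rank of $v$ within its triple. The losses add, so every ordering loses $\Omega(n)$.

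### 4.1 Arbitrary insertion orderings

When the weight ratio is bounded, the ordering need not be random.

**Theorem 4.2 (Every ordering).** *Let $p$ be a Plackett–Luce model with weights in $[1,\kappa]$. Then, for every $\bar\pi$,*
$$\ell(p,\bar\pi)\le900\,\kappa^5\ln(n+1).$$

### 4.2 Optimal insertion orderings

One might expect a well-chosen ordering, such as the ordering by weight, to have bounded loss. This already fails with two distinct weights.

**Theorem 4.3 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Fix $\kappa>1$. Let $p$ be the Plackett–Luce model in which $\lfloor n^{(1+1/\kappa)/2}\rfloor$ items have weight $1$ and the others have weight $\kappa$. For all sufficiently large $n$ and every $\bar\pi$,*
$$\ell(p,\bar\pi)\ge c\,\frac{(\kappa-1)^3}{\kappa^2}\ln n.$$

In this model the heavy items give way to the light ones near the bottom of the ranking. The location of this transition fluctuates, and every item inserted near it is affected. The proof shows that any ordering meets the transition at logarithmically many scales.

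Taking $\kappa=J+1$ and using Theorem 3.3 and Proposition 3.4, we obtain the worst-case rate.

**Corollary 4.4 (Optimal rate).** *Fix $J\ge1$. As $n\to\infty$,*
$$\frac c4J\ln n\le\sup_p\min_{\bar\pi}\ell(p,\bar\pi)\le(1+o(1))J\ln n.$$
*The supremum may be taken over all random utility models of roughness at most $J$, or over the Plackett–Luce models with weights in $[1,J+1]$.*

## 5 Relative rank networks

We now allow dependence between relative ranks. An RRN with a complete acyclic variable graph and factorization graph $\mathcal G$ is a ranking model
$$h(\boldsymbol x)=\prod_{v\in V}h(x_v\mid\boldsymbol x_{P_v^{\mathcal G}}),$$
where $P_v^{\mathcal G}$ is the set of parents of $v$ in the directed acyclic graph $\mathcal G$. The arcs of $\mathcal G$ need not follow the insertion ordering. The *moral graph* joins two items when they occur in a common factor.

**Theorem 5.1 (Sparse networks).** *Fix $\kappa>1$ and $\varepsilon\in(0,1)$. There is $c_{\kappa,\varepsilon}>0$ such that, for all sufficiently large $n$, some Plackett–Luce model $p$ with weights in $[1,\kappa]$ satisfies*
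$$D_{KL}(p\|h)\ge c_{\kappa,\varepsilon}\ln n$$
*for every RRN $h$ with a complete acyclic variable graph and at most $n^{2-\varepsilon}$ edges in its moral graph.*

If each variable has at most $s$ parents, the moral graph has at most $ns^2$ edges. The theorem therefore covers $s\le n^{(1-\varepsilon)/2}$. It also covers all RRNs of this kind with polynomially many parameters. Indeed, the variable of the first item is constant and its arcs can be deleted, after which a variable with $s$ parents needs at least $2^s$ parameters.

Together with Theorem 4.2, this shows that the empty factorization graph, with any insertion ordering, attains the best worst-case rate in $n$ among these networks.

## 6 Conclusions

Sorting smooth independent scores produces relative ranks whose total correlation is only logarithmic in the number of items. The rate $J\ln n$ is optimal up to an absolute constant, and a random insertion ordering attains it. For Plackett–Luce models with a bounded weight ratio, neither the ordering nor a sparse factorization graph changes the worst-case order in $n$.

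Our lower bounds concern the worst case, and particular models may lose less. We have not determined the sharp constant in Corollary 4.4, or whether Theorem 4.2 extends to Thurstone models. Incomplete variable graphs, for which an RRN does not by itself specify a ranking model, are not covered.

## A Binomial and beta inequalities

Write $b_r(k,u)=\binom rku^k(1-u)^{r-k}$, so that $\int_0^1b_r(k,u)\,du=1/(r+1)$. The first lemma is a version for random populations of a hypergeometric bound of Dümbgen et al. (2021, Theorem 2).

**Lemma A.1 (Sampling without replacement).** *Let $(Y_j)_{j\in V}$ be independent Bernoulli variables whose means have average $u$. Let $S$ be an independent uniform subset of $V$ of size $r<n$. Then*
$$\Pr\Big(\sum_{j\in S}Y_j=k\Big)\le\frac n{n-r}\,b_r(k,u).$$

*Proof.* The case $r=0$ is trivial. Let $N=\sum_{j\in V}Y_j$ and $a_{k,l}=\mathbb E[(N)_k(n-N)_l]/(n)_{k+l}$, where $(\cdot)_k$ is the falling factorial. The probability in question is $\binom rka_{k,r-k}$. We prove by induction on $r=k+l\ge1$ that
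$$a_{k,l}\le\frac n{n-r+1}u^k(1-u)^l.$$

Maclaurin's inequality for elementary symmetric means gives $a_{k,0}\le u^k$ and $a_{0,l}\le(1-u)^l$. Now let $k,l\ge1$. Whenever $(N)_k(n-N)_l>0$, the Cauchy–Schwarz inequality gives
$$\frac1{n-r+2}\le\frac{u^2}{N-k+1}+\frac{(1-u)^2}{n-N-l+1}.$$
Multiplying by $(N)_k(n-N)_l$ and taking expectations, we obtain
$$a_{k,l}\le\frac{n-r+2}{n-r+1}\big(u^2a_{k-1,l}+(1-u)^2a_{k,l-1}\big).$$
By induction, the expression in parentheses is at most $\frac n{n-r+2}u^k(1-u)^l$. ∎

We use the following form of the criterion of Bakry and Émery (1985); see also Bobkov and Ledoux (2000). Suppose that a probability density $e^{-\Psi}$ on an open interval satisfies $\Psi''\ge\rho>0$. Then every bounded positive $C^1$ function $f$ satisfies
$$\mathbb E[f\ln(f/\mathbb Ef)]\le\frac1{2\rho}\mathbb E[f'^2/f].$$
The next lemma is a standard consequence.

**Lemma A.2 (Beta distributions).** *Let $f$ be bounded, positive and $C^1$ on $(0,1)$, and let $q=(r+1)\int_0^1f(u)b_r(k,u)\,du$. Then*
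$$\int_0^1b_r(k,u)\Big(f\ln\frac fq-f+q\Big)du\le\frac1{r+2}\int_0^1b_r(k,u)\,u(1-u)\frac{f'^2}f\,du.$$

*Proof.* Substitute $u=\sin^2(\theta/2)$, so that $(du/d\theta)^2=u(1-u)$. The density $(r+1)b_r(k,u)$ becomes a density proportional to $\sin^{2k+1}(\theta/2)\cos^{2(r-k)+1}(\theta/2)$ on $(0,\pi)$. Its potential satisfies
$$\Psi''=\frac{2k+1}{4u}+\frac{2(r-k)+1}{4(1-u)}\ge\frac r2+\frac1{4u(1-u)}\ge\frac{r+2}2,$$
and the criterion applies. ∎

## B Models with two weights

Fix $\kappa>1$. In this appendix, every item of a Plackett–Luce model is either *light*, with weight $1$, or *heavy*, with weight $\kappa$.

**Lemma B.1 (One insertion).** *There are an absolute constant $c_1>0$ and a number $M_0(\kappa)$ with the following property. Let the reference set $P$ of $v$ contain $x\ge1$ light and $y\ge1$ heavy items. Set*
$$t_0=\frac{\ln(\kappa y/x)}{\kappa-1},\qquad M=\Big(\frac{x^\kappa}{\kappa y}\Big)^{1/(\kappa-1)}.$$
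*Let $z=x$ if $v$ is light, and $z=y$ if $v$ is heavy. If $t_0\ge1$ and $M\ge M_0(\kappa)$, then*
$$I(X_v;\sigma^P)\ge c_1\frac{(\kappa-1)^2}{\kappa z}.$$

*Proof.* The definitions give $xe^{-t_0}=\kappa ye^{-\kappa t_0}=M$. In particular, the weight $w$ of $v$ satisfies $we^{-wt_0}=M/z$ in both cases. Let $Z$ and $Y$ count the light and heavy items of $P$ behind $v$. Then $K=Z+Y$ and $W=K+(\kappa-1)Y$.

i) *A window for the score of $v$.* Let $B$ be the event $T_v\in[t_0,t_0+1/\kappa]$. On this interval the density of $T_v$ varies by a factor of at most $e$. Hence $\Pr(B)\ge M/(e\kappa z)$, and the density of $T_v$ given $B$ is at most $e\kappa$.

Given $T_v=t$ in the interval, $Z\sim\mathrm{Bin}(x,e^{-t})$ and $Y\sim\mathrm{Bin}(y,e^{-\kappa t})$ are independent. Their means lie in $[M-M/\kappa,M]$ and $[M/(e\kappa),M/\kappa]$, and their variances are at most $M$. By Chebyshev's inequality, if $M_0$ is large enough, the event
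$$C=\{M/(4\kappa)\le Y\le2M/\kappa,\ |K-M|\le2M/\kappa\}$$
satisfies $\Pr(C\mid B)\ge3/4$. Taking $M_0\ge\kappa$, we have $w+W\le6M$ on $C$.

ii) *Point probabilities.* Since $t_0\ge1$, the variance of $Z$ given $T_v=t$ is at least $(M/e)(1-1/e)$ throughout the interval. The point probabilities of this binomial distribution are thus at most $C_0/\sqrt M$, with $C_0$ absolute. For $j\ge M/(4\kappa)$ it follows that
$$\Pr(Z=i,Y=j\mid B)\le e\kappa\,\frac{C_0}{\sqrt M}\int_0^\infty b_y(j,e^{-\kappa t})\,dt\le\frac{4eC_0\kappa}{M^{3/2}},$$
because the integral equals $1/(\kappa j)$ for $1\le j\le y$.

iii) *The count does not determine the weight.* Let $a_k$ be the numbers of Lemma 4.1, and let $\epsilon_0=1/(240eC_0)$. For each value of $K$, the inequality
$$|w+W-a_K|<(\kappa-1)\epsilon_0\sqrt M\tag{4}$$
allows at most $2\epsilon_0\sqrt M+1$ values of $Y$. On $C$, the variable $K$ takes at most $4M/\kappa+1$ values. For large $M_0$ this leaves at most $15\epsilon_0M^{3/2}/\kappa$ pairs $(Z,Y)$. By ii), their total probability given $B$ is at most $1/4$.

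Thus, with probability at least $1/2$ given $B$, the event $C$ holds and (4) fails. In that case $|w+W-a_K|\ge\eta(w+W)$, where $\eta=(\kappa-1)\epsilon_0/(6\sqrt M)$ is at most $1$ for large $M_0$. For positive $a,s$ and $0<\eta\le1$, the inequality $|s-a|\ge\eta s$ implies $|1-\sqrt{s/a}|\ge\eta/4$. Lemma 4.1 now gives
$$I(X_v;\sigma^P)\ge\frac M{e\kappa z}\cdot\frac12\cdot\frac{\eta^2}{16}=\frac{\epsilon_0^2}{1152e}\cdot\frac{(\kappa-1)^2}{\kappa z}.\qquad∎$$

In the next result, $n$ is a scale parameter and need not be the number of items.

**Proposition B.2 (All orderings).** *Fix $0<\alpha<\beta<\kappa\alpha$ and $0<\delta<\min\{\beta-\alpha,\alpha-\beta/\kappa\}$. For all sufficiently large $n$, every model $p$ with $x_1\in[n^\alpha/3,3n^\alpha]$ light items and $y_1\in[n^\beta/3,3n^\beta]$ heavy items satisfies*
$$\ell(p,\bar\pi)\ge\frac{c_1}2\frac{(\kappa-1)^2}\kappa\,\delta\ln n\qquad\text{for every }\bar\pi.$$

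*Proof.* The numbers $(x,y)$ of light and heavy items inserted so far follow a monotone lattice path from $(0,0)$ to $(x_1,y_1)$. Consider the box
$$x_1n^{-\delta}\le x\le x_1,\qquad y_1n^{-\delta}\le y\le y_1.$$
Uniformly on this box, $y/x=\Omega(n^{\beta-\alpha-\delta})$ and $x^\kappa/y=\Omega(n^{\kappa(\alpha-\delta)-\beta})$. Both exponents are positive. For large $n$, Lemma B.1 therefore applies to every step that starts in the box.

When the path first enters the box, one coordinate equals $z_0=\lceil z_1n^{-\delta}\rceil$, where $z_1$ is the final value of that coordinate. The path then stays in the box, and this coordinate is incremented once from each of the values $z_0,\dots,z_1-1$. For large $n$,
$$\sum_{z=z_0}^{z_1-1}\frac1z\ge\ln\frac{z_1}{z_0}\ge\frac\delta2\ln n.$$
Eq. (1) and Lemma B.1 complete the proof. ∎

## C Proofs of Theoretical Results

### C.1 Proof of Theorem 3.3 (Almost independence)

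i) *Reduction to one insertion.* Let $A=\frac1n\sum_v\int_0^1f_v\ln f_v$, which is finite because $f_v\le n$. Sorting independent uniform scores gives the uniform ranking. Data processing therefore yields
$$\ln n!-H(\sigma)\le nA.$$

Draw $\bar\pi$ independently of the scores. For $0\le r<n$, let $L_r=\bar\pi(r+1)$ and $K_r=X_{L_r}-1$. Given $\sigma$ and the set of the first $r+1$ inserted items, $L_r$ is uniform on that set. Hence $K_r$ is uniform on $\{0,\dots,r\}$, and
$$H(K_r\mid\bar\pi)\le H(K_r\mid L_r)=\ln(r+1)-I(L_r;K_r).$$
By Eq. (1),
$$\mathbb E\,\ell(p,\bar\pi)\le\sum_{r=0}^{n-1}d_r,\qquad d_r:=A-I(L_r;K_r).\tag{5}$$

The sequence $d_r$ is nonincreasing. To see this, discard one of the $r$ earlier items uniformly at random. This turns $(L_r,K_r)$ into a copy of $(L_{r-1},K_{r-1})$. The count drops by one with probability $K_r/r$, whatever the value of $L_r$, so data processing applies.

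ii) *Decomposition of $d_r$.* Fix $r$ and put $\lambda=n/(n-r)$. Let $S$ be an independent uniform subset of $V$ of size $r$, and let $N_S(u)=|\{j\in S:U_j<u\}|$. Define
$$\beta(k,u)=\Pr(N_S(u)=k),\qquad\beta_v(k,u)=\Pr(N_S(u)=k\mid v\notin S).$$
Since $\frac1n\sum_j\Pr(U_j<u)=u$ and $\Pr(v\notin S)=1/\lambda$, Lemma A.1 gives
$$\beta_v(k,u)\le\lambda^2b_r(k,u).\tag{6}$$

The joint density of $(L_r,U_{L_r},K_r)$ is $f_v(u)\beta_v(k,u)/n$. Set
$$q_v(k)=(r+1)\int_0^1f_v(u)b_r(k,u)\,du.$$
Then $\sum_vq_v(k)=n$, so Gibbs' inequality gives $I(L_r;K_r)\ge\mathbb E\ln q_{L_r}(K_r)$. As $A=\mathbb E\ln f_{L_r}(U_{L_r})$, we obtain $d_r\le R_1+R_2$, where
$$R_1=\frac1n\sum_{v,k}\int_0^1\beta_v(k,u)\Big(f_v\ln\frac{f_v}{q_v(k)}-f_v+q_v(k)\Big)du,$$
$$R_2=\frac1n\sum_{v,k}\int_0^1\beta_v(k,u)\big(f_v-q_v(k)\big)\,du.$$

iii) *The main term.* The expression in parentheses in $R_1$ is nonnegative. We may therefore apply (6), followed by Lemma A.2. Since $\sum_kb_r(k,u)=1$, this gives
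$$R_1\le\frac{\lambda^2J}{r+2}.$$

iv) *The correction for sampling without replacement.* If $r=0$, then $R_2=0$. Otherwise, let $\beta_v^+(k,u)=\Pr(N_S(u)=k\mid v\in S)$. Because $\sum_v(f_v(u)-q_v(k))=0$, we may replace $\beta_v$ in $R_2$ by
$$\beta_v-\beta=\frac rn(\beta_v-\beta_v^+).$$
The terms containing $f_v$ then vanish on summing over $k$. Thus
$$R_2=\frac r{n^2}\sum_v\int_0^1\sum_k\big(\beta_v^+(k,u)-\beta_v(k,u)\big)q_v(k)\,du.$$

Couple the two conditional laws of $S$ as follows. Draw a uniform subset $S_0$ of $V\setminus\{v\}$ of size $r-1$, and add either $v$ or a uniform item outside $S_0\cup\{v\}$. Both resulting counts lie in $\{N_{S_0}(u),N_{S_0}(u)+1\}$. By (6) for $r-1$, we have $\Pr(N_{S_0}(u)=k)\le\lambda^2b_{r-1}(k,u)$, and this bound integrates to $\lambda^2/r$. Therefore
$$R_2\le\frac{\lambda^2}{n^2}\sum_v\sum_{k=0}^{r-1}|q_v(k+1)-q_v(k)|.$$

We have $\partial_ub_{r+1}(k+1,u)=(r+1)(b_r(k,u)-b_r(k+1,u))$. Integration by parts gives
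$$q_v(k+1)-q_v(k)=\int_0^1f_v'(u)\,b_{r+1}(k+1,u)\,du.$$
The boundary terms vanish because $f_v$ is bounded, and the integral converges absolutely because $J<\infty$. The kernels on the right sum to $\omega(u)=1-u^{r+1}-(1-u)^{r+1}\le1$. Using Cauchy–Schwarz and $\sum_vf_v=n$,
$$\Big(\frac1n\sum_v\int_0^1|f_v'|\,\omega\Big)^2\le J\int_0^1\frac{\omega(u)}{u(1-u)}\,du=2J\sum_{i=1}^r\frac1i\le2J(\ln n+1).$$
Together with iii), this proves
$$d_r\le\frac1{(1-r/n)^2}\bigg(\frac J{r+2}+\frac{\sqrt{2J(\ln n+1)}}n\bigg).\tag{7}$$

v) *Summation.* Let $r_0=\lfloor n/2\rfloor$. For $r\le r_0$, use (7) with $(1-r/n)^{-2}\le1+6r/n\le4$. For $r>r_0$, use $d_r\le d_{r_0}$. The terms proportional to $J$ in (5) then have total coefficient at most
$$\sum_{r=0}^{r_0}\frac{1+6r/n}{r+2}+\frac{4(n-1-r_0)}{r_0+2}\le\ln(r_0+2)+3+4\le\ln n+7.$$
The remaining terms sum to at most $4\sqrt{2J(\ln n+1)}\le6\sqrt{J(\ln n+1)}$. ∎

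### C.2 Proof of Proposition 3.4 (Classical models)

We apply Eq. (2).

i) *Plackett–Luce.* Since $w_v\ge1$, we have $1-G\le g$. Moreover $(\ln g_v)'=-w_v$ and $\frac d{dt}\mathbb E_t[w_v]=-\operatorname{Var}_t[w_v]$. Hence $J\le\int_0^\infty\operatorname{Var}_t[w_v]\,dt\le\kappa-1$.

ii) *Thurstone.* Here $(\ln g_v)'=\mu_v-t$ and $\frac d{dt}\mathbb E_t[\mu_v]=\operatorname{Var}_t[\mu_v]$, so the variance in Eq. (2) integrates to at most $b$. The Gaussian Mills ratio is at most $\sqrt{\pi/2}$ on $[0,\infty)$. This bounds $G(1-G)/g$ for $t\notin[0,b]$. For $t\in[0,b]$, use $G(1-G)\le1/4$ and $g\ge e^{-b^2/2}/\sqrt{2\pi}$. In both cases $G(1-G)/g\le2e^{b^2/2}$. ∎

### C.3 Proof of Lemma 4.1 (Weight behind an item)

Given $\sigma^P$, the spacings of the sorted scores of $P$, starting from zero, are independent exponential variables with rates $W_{|P|},\dots,W_1$. The event $K\le k$ says that $T_v$ exceeds the start of the spacing with rate $W_k$. By memorylessness, $T_v$ then falls in that spacing with probability $h_k=w/(w+W_k)$. This proves (3), the case $k=0$ being trivial.

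Let $Q$ be a positive distribution on $\{0,\dots,|P|\}$, with hazards $q_k=Q(k)/Q(\{0,\dots,k\})$. Write $d(h\|q)$ for the divergence between Bernoulli distributions. The chain rule and (3) give
$$\mathbb E\,D_{KL}\big(\mathrm{law}(K\mid\sigma^P)\,\|\,Q\big)=\sum_k\mathbb E\big[\mathbf 1\{K\le k\}\,d(h_k\|q_k)\big]=\mathbb E\Big[\frac{d(h_K\|q_K)}{h_K}\Big].$$
The term $k=0$ vanishes because $h_0=q_0=1$. The left side is at least $I(X_v;\sigma^P)$, with equality when $Q$ is the law of $K$.

i) For the upper bound, take $q_k=w/(w+c_k)$ for $k\ge1$ and use
$$d(h_k\|q_k)\le\frac{(h_k-q_k)^2}{q_k(1-q_k)}=h_k\,\frac{(W_k-c_k)^2}{(w+W_k)c_k}.$$

ii) For the lower bound, let $Q$ be the law of $K$, set $a_k=w/q_k$, and use the Hellinger bound $d(h\|q)\ge(\sqrt h-\sqrt q)^2$. ∎

### C.4 Proof of Theorem 4.2 (Every ordering)

i) *Predicting the weight from the count.* Fix $v$ with a nonempty reference set $P$. In i) and ii), sums over $j$ run over $P$. Let $s_j=e^{-w_jt}$, $N(t)=\sum_js_j$ and $\phi(t)=\ln(1+N(t))$.

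Define $\psi$ on $[0,|P|]$ by $\psi(0)=0$ and $\psi(N(t))=\sum_jw_js_j$. Then $x\le\psi(x)\le\kappa x$, and
$$\psi'(N)=\nu:=\frac{\sum_jw_j^2s_j}{\sum_jw_js_j},\qquad0\le\psi''(N)=\frac{\sum_jw_js_j(w_j-\nu)^2}{(\sum_jw_js_j)^2}\le\frac{\kappa^2}N.$$
Comparing Taylor remainders with those of $\kappa^2x\ln x$, we obtain for $0\le k\le|P|$
$$0\le\psi(k)-\psi(N)-\nu(k-N)\le\kappa^2\Big(k\ln\frac kN-k+N\Big)\le\kappa^2\frac{(k-N)^2}N.\tag{8}$$

The distribution with mass $s_j/(1+N)$ at each $w_j$ and mass $1/(1+N)$ at $0$ has mean $-\phi'$ and variance $\phi''$. Also, $\nu$ minimizes $a\mapsto\sum_jw_js_j(w_j-a)^2$. Since $1\le w_j\le\kappa$,
$$\sum_js_j(w_j-\nu)^2\le\sum_jw_js_j(w_j+\phi')^2\le\kappa(1+N)\phi''.\tag{9}$$

ii) *One insertion.* Let $\Gamma=(W-\psi(K))^2/K^2$ if $K\ge1$, and $\Gamma=0$ otherwise. Then $\Gamma\le\kappa^2$, and Lemma 4.1 with $c_k=\psi(k)$ gives $I(X_v;\sigma^P)\le\mathbb E\Gamma$.

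Condition on $T_v=t$. Then $K=\sum_j\xi_j$ and $W=\sum_jw_j\xi_j$, where the $\xi_j$ are independent Bernoulli variables with means $s_j$. Thus $W-\psi(K)$ equals $\sum_j(w_j-\nu)(\xi_j-s_j)$ minus the remainder in (8) at $k=K$.

Suppose that $N\ge1$. Then $\mathbb E[(K-N)^4\mid t]\le3N^2+N\le4N^2$. Consequently $\Pr(K<N/2\mid t)\le64/N^2$, and (8) and (9) give
$$\mathbb E[(W-\psi(K))^2\mid t]\le2\kappa(1+N)\phi''+8\kappa^4.$$
Splitting according to whether $K<N/2$, and using $1+N\le2N$, we get
$$\mathbb E[\Gamma\mid t]\le\frac{32\kappa\phi''}{1+N}+\frac{384\kappa^4}{(1+N)^2}.\tag{10}$$
This also holds when $N<1$, because $\Gamma\le\kappa^2$.

iii) *Telescoping.* Let $N_m$ and $\phi_m$ be the functions above for the first $m$ items of $\bar\pi$, with $N_0=\phi_0=0$. The score of the $m$-th item has density at most $\kappa(N_m-N_{m-1})$. Since $0\le N_m-N_{m-1}\le1$,
$$\frac{N_m-N_{m-1}}{1+N_{m-1}}\le2(\phi_m-\phi_{m-1}),\qquad\frac{N_m-N_{m-1}}{(1+N_{m-1})^2}\le\frac2{1+N_{m-1}}-\frac2{1+N_m}.$$
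Eqs. (1) and (10) therefore give
$$\ell(p,\bar\pi)\le64\kappa^2\sum_{m=1}^n\int_0^\infty(\phi_m-\phi_{m-1})\phi_{m-1}''\,dt+768\kappa^5\int_0^\infty\frac{N_n}{1+N_n}\,dt.$$
The last integral is at most $\ln(n+1)$, because $N_n\le ne^{-t}$.

In the first sum, replace $\phi_{m-1}''$ by the larger quantity $\phi_{m-1}''+\phi_m''$. Each $\phi_m$ vanishes at infinity and satisfies $-\kappa\le\phi_m'\le0$. Integration by parts gives
$$\int_0^\infty(\phi_m-\phi_{m-1})(\phi_m+\phi_{m-1})''\,dt\le2\kappa\ln\frac{m+1}m-\int_0^\infty(\phi_m'^2-\phi_{m-1}'^2)\,dt.$$
The right sides telescope to at most $2\kappa\ln(n+1)$. Hence
$$\ell(p,\bar\pi)\le(128\kappa^3+768\kappa^5)\ln(n+1)\le900\kappa^5\ln(n+1).\qquad∎$$

### C.5 Proof of Theorem 4.3 (Lower bound)

Apply Proposition B.2 with $\alpha=(1+1/\kappa)/2$, $\beta=1$ and $\delta=(\kappa-1)/(4\kappa)$. This gives the claim with $c=c_1/8$. ∎

### C.6 Proof of Theorem 5.1 (Sparse networks)

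We condition on the top of the ranking. With high probability the remaining items span no edge of the moral graph, so the network reduces to a RIM on them.

i) *The model.* Let $\tau=1-\varepsilon/4$. Decreasing $\kappa>1$ if necessary, assume that $\kappa\tau<1$. We can then choose $\gamma$ with
$$1/\kappa<\gamma<1-(\kappa-1)\tau.$$
Let $p$ have $\lfloor n^\gamma\rfloor$ light items, with the others heavy. The exponents $\alpha=\gamma-\tau$ and $\beta=1-\kappa\tau$ satisfy $0<\alpha<\beta<\kappa\alpha$.

Let $h$ be an RRN as in the statement. We may assume that $h$ is positive, since otherwise the divergence is infinite.

ii) *The bottom of the ranking.* Let $R$ be the set of the last $\lfloor n^\beta/2\rfloor$ items of a ranking drawn from $p$. Write $R(s)=\{v:T_v>s\}$, and let $t=\tau\ln n$. By Chebyshev's inequality, with probability $1-o(1)$:

- $R(t)$ has $(1+o(1))n^\alpha$ light and $(1+o(1))n^\beta$ heavy items;
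- $R(t+1)$ has $(e^{-1}+o(1))n^\alpha$ light and $(e^{-\kappa}+o(1))n^\beta$ heavy items.

Since $\alpha<\beta$ and $e^{-\kappa}<1/2$, on this event $R(t+1)\subseteq R\subseteq R(t)$. The numbers of light and heavy items in $R$ then satisfy the hypotheses of Proposition B.2.

Items belong to $R(t)$ independently, each with probability at most $n^{-\tau}$. The expected number of moral edges within $R(t)$ is therefore at most $n^{2-\varepsilon-2\tau}=n^{-\varepsilon/2}$.

Call $R$ *good* if it satisfies the hypotheses of Proposition B.2 and spans no moral edge. We have shown that $R$ is good with probability $1-o(1)$, uniformly in $h$.

iii) *The conditional models.* Let $\omega$ be the ordered list of the first $n-|R|$ items of the ranking. It determines $R$. Under $p(\cdot\mid\omega)$, the partial ranking $\sigma^R$ follows the Plackett–Luce model on $R$ with the same weights, by memorylessness.

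Given $\omega$, each $X_v$ with $v\notin R$ is fixed. For $v\in R$ we have
$$X_v=|P_v\setminus R|+X_v^R,$$
where $X_v^R$ is the relative rank for the insertion ordering restricted to $R$. The vector $(X_v^R)_{v\in R}$ ranges bijectively over a product set. If $R$ is good, each factor of $h$ involves at most one of its coordinates. Thus $h(\cdot\mid\omega)$ is a RIM on $R$.

iv) *Conclusion.* Fix any $\delta$ allowed by Proposition B.2. By the chain rule and that proposition,
$$D_{KL}(p\|h)\ge\mathbb E\,D_{KL}\big(p(\cdot\mid\omega)\,\|\,h(\cdot\mid\omega)\big)\ge(1-o(1))\,\frac{c_1}2\frac{(\kappa-1)^2}\kappa\,\delta\ln n.$$
All constants depend only on $\varepsilon$ and the original $\kappa$. ∎
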